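\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Partial Lyapunov Densities Are Complete for Robust Weak Reach-avoid Verification up to Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system has the weak reach-avoid property if almost every initial state reaches a target set without leaving a safe set. Smooth Lyapunov densities can prove this property, but one saddle with negative divergence can rule them out. We consider smooth ordinary differential equations on bounded safe sets, and call the property robust if it survives $\mathcal{C}^1$-small time-varying disturbances and small changes of the sets. We first introduce a certificate made of barrier functions and finitely many partial densities, which measure $k$-dimensional volume inside a cone. It implies the robust property in every dimension. We then prove the converse in dimension at most three, with no hyperbolicity or genericity assumption: every robust instance has a polynomial certificate. The converse also holds in any dimension for systems with zero entropy and for systems that do not expand three-dimensional volume. In these cases robustness forces a uniform exponential decay of the volume that has not reached the target, and it is semi-decidable for polynomial data with rational coefficients. An example illustrates the certificate.
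\end{abstract}

\section{Introduction}

A reach-avoid specification asks a system to arrive at a target set and to stay safe on the way. In nonlinear systems it often fails at a few initial states, for instance on the stable manifold of a saddle or of a chaotic transient. One then asks for the weak reach-avoid property, which ignores a set of initial states of measure zero.

The standard tool for this property is the Lyapunov density of Rantzer \cite{rantzer}. Prajna and Rantzer \cite{prajna} applied it to reach-avoid verification, and Xue \cite{xue} weakened their conditions so that more systems can be verified. None of these conditions is necessary. They require volume not to shrink to zero along trapped trajectories, and so they can fail at a single saddle with negative divergence, an obstruction noted by Angeli \cite{angeli}. For safety the situation is better: on bounded domains, robustly safe systems have barrier certificates \cite{ratschan,liu}. It is natural to ask for a certificate that plays the same role for almost-everywhere properties.

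In this paper we give such a certificate. We take robustness with respect to disturbances $d(t,x)$ that are small together with their derivative in $x$. The derivative bound matters, since a disturbance that is only small in size can turn any saddle into a sink. We do not assume that equilibria are isolated or hyperbolic, or that there are finitely many recurrent components. For example, the results apply to the Lorenz equations at all parameter values.

Our contributions are the following. Throughout, the vector field is $\mathcal{C}^\infty$ and the safe set is bounded.
\begin{enumerate}
\item We define a certificate based on partial densities. In every dimension it implies the robust weak reach-avoid property, with a uniform exponential rate (Theorem \ref{thm:sound}).
\item We give necessary conditions for the robust property, also in every dimension (Theorem \ref{thm:nec}).
\item In dimension at most three, we prove that the robust property, its exponential form, the necessary conditions and the existence of a polynomial certificate are all equivalent (Theorem \ref{thm:main}). The same holds in any dimension if each reachable recurrent component has zero entropy, does not expand three-dimensional volume, or is sectional-hyperbolic. In these cases the robust property is semi-decidable for polynomial data with rational coefficients (Corollary \ref{cor:dec}).
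\end{enumerate}
Completeness for arbitrary systems of dimension four or more is left open.

\subsection*{Related Work}

Converse theorems for almost-everywhere convergence are available in terms of Lyapunov measures \cite{vaidya} and Perron--Frobenius semigroups \cite{lorenzetti}. They need no robustness, but the objects they produce are built from the flow and have no finite description in general. Angeli and Praly \cite{praly} proved that almost global stability is robust for systems with a strict Lyapunov function and isolated, exponentially unstable equilibria. Welde, Kvalheim and Kumar \cite{welde} treated cascades under the hypothesis that the chain recurrent points are hyperbolic equilibria. Gra\c{c}a and Zhong \cite{graca} computed basins of attraction of structurally stable planar systems. These three works restrict the recurrent dynamics in advance.

The closest result in dynamical systems is Araujo's theorem, in the version of Arbieto, Morales and Santiago \cite{ams}. It says that a $\mathcal{C}^1$-generic three-dimensional flow without equilibria has either infinitely many sinks or finitely many hyperbolic attractors whose basins have full measure. It concerns generic fields, whereas verification concerns a given one.

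Several ideas in our proofs are borrowed. The creation of sinks in the absence of a volume-expanding dominated bundle goes back to Ma\~n\'e \cite{mane} and Bonatti, D\'iaz and Pujals \cite{bdp}. Our proof of the version needed here uses the exterior-power estimate of Bochi and Viana \cite{bv}. Bounding trapped volume by topological pressure is due to Bowen and Ruelle \cite{br}; see also \cite{young,cce}. Quadratic cones are used in control in \cite{forni}, and Lemma \ref{lem:barrier} is a variant of the converse barrier theorems in \cite{ratschan,liu}. The new results are the certificate and the equivalence.

\section{Preliminaries}

For $\mathcal{A}\subseteq\R^n$, let $\mathcal{A}^{\epsilon}$ be its open $\epsilon$-neighborhood, and let $\mathcal{A}^{-\epsilon}$ be the set of points whose open $\epsilon$-ball lies in $\mathcal{A}$. We write $\vol$ for Lebesgue measure, $\mathcal{H}^k$ for $k$-dimensional Hausdorff measure, $s_{\min}$ for the least singular value, and $a^+=\max(a,0)$. For a subspace $S$ with orthonormal basis $e_1,\dots,e_k$, the \emph{partial divergence} of $f$ is
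\[
\dv_S f(x)=\sum_{i=1}^k e_i^{\top}Df(x)e_i .
\]
It is the logarithmic growth rate of $k$-dimensional volume in $S$. For $S=\R^n$ it equals $\dv f(x)$.

\subsection{Problem Statement}

We study the system
\begin{equation}\label{sys}
\dot x=f(x)+d(t,x),\qquad f\in\mathcal{C}^\infty(\R^n,\R^n).
\end{equation}
The safe set $\X$ is bounded and open, the target set $\X_r\subset\X$ is compact, and the initial set satisfies $\overline{\X_0}\subset\X\setminus\X_r$. Values of $f$ outside a large ball around $\X$ play no role. We therefore cut $f$ off to have compact support, and denote its flow by $\phi_t$.

The class $\D_\epsilon$ consists of the disturbances $d$ that are $\mathcal{C}^1$ in $x$ and satisfy $|d|\le\epsilon$ and $\|D_xd\|\le\epsilon$. Both $d$ and $D_xd$ are continuous in $(t,x)$, apart from jumps at finitely many times in each bounded interval.

Given $\epsilon$ and $d$, an initial state \emph{succeeds by time $t$} if its solution satisfies $x([0,s])\subseteq\X^{-\epsilon}$ and $x(s)\in\X_r^{-\epsilon}$ for some $s\le t$. Let $Z_t(\epsilon,d)$ be the set of states in $\X_0^{\epsilon}$ that do not succeed by time $t$, and put $Z_\infty(\epsilon,d)=\bigcap_tZ_t(\epsilon,d)$.

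\begin{definition}[Robust Weak Reach-avoid Property]\label{def:robust}
The \emph{robust weak reach-avoid property} holds if there is $\epsilon>0$ such that $\vol Z_\infty(\epsilon,d)=0$ for all $d\in\D_\epsilon$. It holds \emph{exponentially} if there are $\epsilon,c,\lambda>0$ such that
\[
\vol Z_t(\epsilon,d)\le ce^{-\lambda t},\quad\forall t\ge0,\ \forall d\in\D_\epsilon .
\]
\end{definition}

\begin{remark}
If the three sets are sublevel sets of smooth functions at regular values, the margins on the sets are automatic. Let $\nu$ be a smooth compactly supported field that is the unit normal near the three boundaries, pointing into $\X_0$ and out of $\X$ and $\X_r$. For small $\epsilon$, the diffeomorphism $x\mapsto x+2\epsilon\nu(x)$ maps $\X_0^\epsilon$ into $\X_0$. Its inverse maps $\X$ into $\X^{-\epsilon}$ and $\X_r$ into $\X_r^{-\epsilon}$. This change of coordinates turns disturbances in $\D_\epsilon$ into disturbances in $\D_{O(\epsilon)}$.
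\end{remark}

We put $Q=\overline{\X\setminus\X_r}$. This set contains $\partial\X$ and $\partial\X_r$, and
\begin{equation}\label{margins}
\X\setminus\X_r^{-\epsilon}\subseteq Q^\epsilon,\qquad Q^\epsilon\cap\X_r^{-\epsilon}=\emptyset .
\end{equation}

\subsection{Conditions for Weak Reach-avoid Verification}

Our starting point is the following condition.

\begin{proposition}[Theorem 1, \cite{xue}]\label{prop:xue}
Let $d=0$, and let $\lambda(x)$ be continuous and positive on $Q$. Suppose that $\rho\in\mathcal{C}^1(\overline\X)$ satisfies
\begin{equation}\label{old}
\begin{cases}
\rho>0&\text{on }\X_0,\\
\dv(\rho f)\ge\lambda\rho&\text{on }Q,\\
\rho\le0&\text{on }\partial\X .
\end{cases}
\end{equation}
Then almost every state in $\X_0$ reaches $\X_r$ without leaving $\X$.
\end{proposition}

Under \eqref{old}, even with $\lambda\ge0$, the product $\rho(\phi_t(x))\det D\phi_t(x)$ is positive and nondecreasing for $x\in\X_0$ as long as the trajectory stays in $Q$. Hence \eqref{old} is infeasible if one such trajectory stays in $Q$ and converges to an equilibrium with negative divergence.

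\subsection{Tools from Dynamical Systems}

Let $C$ be a compact invariant set of $\phi_t$. An \emph{$(\eta,\tau)$-chain} in $C$ consists of points $x_0,\dots,x_l\in C$, $l\ge1$, and times $t_i\ge\tau$ with $|\phi_{t_i}(x_i)-x_{i+1}|<\eta$. The set $C$ is \emph{chain transitive} if, for all $\eta,\tau>0$, such chains lead from each of its points to each of its points. Let $\mathcal{I}$ be the largest invariant subset of $Q$. A \emph{class} is a maximal nonempty chain transitive compact invariant subset of $\mathcal{I}$.

A continuous invariant splitting $\R^n=F(x)\oplus H(x)$ over $C$, with $F$ of constant positive dimension, is \emph{dominated} if there is $\tau\ge1$ such that
\begin{equation}\label{dom}
\|D\phi_t|_{H(x)}\|\le\tfrac12 s_{\min}(D\phi_t|_{F(x)}),\quad\forall x\in C,\ t\ge\tau .
\end{equation}
We allow $H=\{0\}$.

\begin{proposition}\label{prop:chain}
(i) (Conley \cite{conley}) If two points are joined in both directions by $(\eta,\tau)$-chains in $\mathcal{I}$ for all $\eta,\tau>0$, then they lie in a common class. Distinct classes are disjoint.

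(ii) (Selgrade \cite{selgrade}; see also \cite[Ch.~5]{ck}) Every class $C$ has a unique dominated splitting $E\oplus H$ such that the space of pairs $(x,\ell)$, with $x\in C$ and $\ell$ a line in $E(x)$, is chain transitive for the flow induced by $D\phi_t$.
\end{proposition}

We call $E$ the \emph{leading bundle} of $C$.

All invariant measures below are probability measures. Let $h_\mu$ be the entropy of $\phi_1$ with respect to $\mu$. For ergodic $\mu$, let $\lambda_1\ge\dots\ge\lambda_n$ be the Lyapunov exponents. If $\mu$ is not concentrated at an equilibrium, the direction of $f$ has exponent zero. For a dominated splitting with $\dim F=k$,
\begin{equation}\label{sumexp}
\int\dv_Ff\,d\mu=\lambda_1+\dots+\lambda_k .
\end{equation}
An ergodic measure is a \emph{hyperbolic SRB measure} if $h_\mu=\sum_i\lambda_i^+>0$ and exactly one exponent is zero. A set is \emph{$(T,r)$-separated} if $\max_{t\in[0,T]}|\phi_t(x)-\phi_t(y)|\ge r$ for all distinct $x,y$ in it.

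Since $f$ has compact support, it can be regarded as a $\mathcal{C}^\infty$ field on a torus. The following results therefore apply.

\begin{proposition}\label{prop:erg}
(i) (Ruelle \cite{ruelle}) Every ergodic $\mu$ satisfies $h_\mu\le\sum_i\lambda_i^+$ and $h_\mu\le\sum_i(-\lambda_i)^+$.

(ii) (Newhouse \cite{newhouse}) The affine map $\mu\mapsto h_\mu$ is upper semicontinuous.

(iii) (Variational principle \cite{walters,br}) Let $\psi$ be continuous, and suppose that $\sup_\mu(h_\mu-\int\psi\,d\mu)<-b$, where $\mu$ ranges over the invariant measures on $C$. Then for each $r>0$ and all large $T$, every $(T,r)$-separated set $\{y_j\}\subseteq C$ satisfies
\[
\sum_j\exp\Big(-\int_0^T\psi(\phi_t(y_j))\,dt\Big)\le e^{-bT}.
\]

(iv) (Ledrappier and Young \cite{ly}; Pugh and Shub \cite{ps}) If $\mu$ is a hyperbolic SRB measure, then the set of $x$ with $\operatorname{dist}(\phi_t(x),\operatorname{supp}\mu)\to0$ as $t\to\infty$ has positive volume.
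\end{proposition}

In (iv), the entropy formula gives absolutely continuous conditional measures on unstable manifolds \cite{ly}. Positive volume then follows from the absolute continuity of the stable lamination \cite{ps}.

\section{Robust Weak Reach-avoid Verification}

We first present the certificate and prove that it is sufficient. We then derive necessary conditions, and finally construct a certificate from them.

\subsection{Sufficient Conditions}

We change \eqref{old} in two ways. The divergence is taken only along $k$-dimensional subspaces of a cone, so that contraction in the other directions does no harm. Since a $k$-dimensional surface can grow without bound inside a bounded set by folding, we also use several densities, each of which follows an unfolded piece.

For a symmetric matrix function $P$, let $\dot P=\sum_if_i\,\partial P/\partial x_i$ and $\K(x)=\{\xi\mid\xi^\top P(x)\xi\ge0\}$. Put
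\[
A(x,y)=\int_0^1Df(x+s(y-x))\,ds ,
\]
so that $f(y)-f(x)=A(x,y)(y-x)$.

\begin{definition}[Density System]\label{def:system}
A \emph{density system} on a compact set $N\subset\R^n$ consists of an integer $1\le k\le n$, a time $T>0$, a $\mathcal{C}^1$ symmetric matrix function $P$ with $k$ positive and $n-k$ negative eigenvalues on $N$, and \emph{partial densities} $\rho_1,\dots,\rho_m\in\mathcal{C}^1([0,T]\times\R^n)$. With $N_j(t)=\{x\in N\mid\rho_j(t,x)\ge0\}$, the following must hold for all $j$ and all $t\in[0,T]$.
\begin{itemize}
\item[(D1)] For $x,y\in N_j(t)$ and unit vectors $\xi$ with $\xi^\top P(x)\xi=0$,
\[
\xi^\top\big(\dot P(x)+2P(x)A(x,y)\big)\xi>0 .
\]
\item[(D2)] For $x\in N_j(t)$ and $k$-dimensional subspaces $S\subseteq\K(x)$,
\[
\partial_t\rho_j+\nabla\rho_j\cdot f+\rho_j\dv_Sf>0\quad\text{at }(t,x).
\]
\item[(D3)] $\sum_j\rho_j^+(0,x)>1$ for $x\in N$, and
\[
\sum_j\max_{x\in N}\rho_j^+(T,x)<1 .
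\]
\end{itemize}
\end{definition}

For $k=n$, condition (D1) is empty. If also $m=1$ and $\rho_1=e^{-\lambda t}\rho(x)$ with constant $\lambda$, then (D2) reads $\dv(\rho f)>\lambda\rho$, the strict form of the inequality in \eqref{old}.

\begin{definition}[Certificate]\label{def:cert}
A \emph{barrier} is a function $v\in\mathcal{C}^1(\R^n)$ with $\nabla v\cdot f>0$ on $Q\cap\{v=0\}$. A \emph{certificate} consists of barriers $v_0,\dots,v_p$, with $v_0>0$ on $\overline{\X_0}$ and $v_0<0$ on $\partial\X$, together with a density system on each nonempty \emph{cell}
\[
\{x\in Q\mid v_0(x)\ge0,\ \sigma_iv_i(x)\ge0,\ i=1,\dots,p\},
\]
where $\sigma\in\{-1,1\}^p$.
\end{definition}

\begin{lemma}\label{lem:open}
A density system on $N$ remains a density system on every nonempty compact subset of some neighborhood of $N$. This is still true after changes of $f$, $P$ and $\rho_j$ that are sufficiently small in the $\mathcal{C}^1$ norm over a fixed open ball containing $N$.
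\end{lemma}
\begin{proof}
The signature of $P$ and (D3) persist by continuity. Suppose that (D1) or (D2) fails along a sequence of neighborhoods shrinking to $N$ and changes tending to zero. The violating tuples $(t,x,y,\xi)$ or $(t,x,S)$ have a convergent subsequence with $j$ fixed. The hypotheses of (D1) and (D2) are closed conditions and their conclusions are strict. Thus the limit violates the original condition, a contradiction.
\end{proof}

\begin{lemma}\label{lem:escape}
If $N$ carries a density system, there are $\epsilon,c,\lambda>0$ with the following property. For all $d\in\D_\epsilon$ and $s,t\ge0$, the states at time $s$ whose solutions stay in $N^\epsilon$ during $[s,s+t]$ form a set of volume at most $ce^{-\lambda t}$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:open}, for small $\epsilon$ we may replace $N$ by $\overline{N^\epsilon}$, and (D1) and (D2) hold for each frozen field $f+d(t',\cdot)$. A time shift reduces the claim to $s=0$. Let $\Phi_t$ be the solution map of \eqref{sys}. Put $\theta_j=\max_N\rho_j^+(T,\cdot)$ and $\theta=\sum_j\theta_j<1$.

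For $z\in N$, let $S_z$ be the sum of the positive eigenspaces of $P(z)$, and let $\pi_z$ be the orthogonal projection onto it. There are a ball $B_z$ around $z$ and a constant $L_z$ such that
\[
S_z\subseteq\K(x)\subseteq\{\xi\mid|\xi|\le L_z|\pi_z\xi|\},\quad\forall x\in B_z .
\]
Fix finitely many of these balls covering $N$. Call $Y\subseteq N$ \emph{unfolded} if $y-x\in\K(x)$ for all $x,y\in Y$. In that case each $Y\cap B_z$ is an $L_z$-Lipschitz graph over a subset of $\pi_zB_z$. Hence there is a constant $c_1$ such that
\begin{equation}\label{graph}
\mathcal{H}^k(Y)\le c_1\quad\text{for all unfolded }Y .
\end{equation}

Intersect $N\cap B_z$ with a translate of $S_z$. For an integer $l\ge1$, let $Y$ be the set of points of this slice whose solutions stay in $N$ up to time $lT$. The set $Y$ is unfolded. By Fubini's theorem it suffices to prove that $\mathcal{H}^k(Y)\le c_1\theta^l$.

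For $a\in Y$, put $S_t(a)=D\Phi_t(a)S_z$, and let $J_t(a)$ be the $k$-dimensional Jacobian of $D\Phi_t(a)|_{S_z}$. Then $J_0=1$ and $\dot J_t=J_t\dv_{S_t}(f+d)$. For a word $w=(j_0,\dots,j_{l-1})$, define
\[
Y_w=\{a\in Y\mid\rho_{j_i}(0,\Phi_{iT}(a))>0,\ i=0,\dots,l-1\}.
\]
We establish three facts about $Y_w$.

First, (D2) shows that $\rho_j$ has positive derivative along a solution wherever it vanishes. Therefore $\rho_{j_i}(t,\Phi_{iT+t}(a))>0$ for $a\in Y_w$ and $t\in[0,T]$. All solutions from $Y_w$ thus lie in the same set $N_{j_i}(t)$ at time $iT+t$.

Second, let $\xi(t)=\Phi_t(b)-\Phi_t(a)$ with distinct $a,b\in Y_w$, or let $\xi(t)=D\Phi_t(a)\xi_0$ with $a\in Y_w$ and $0\ne\xi_0\in S_z$. The function $\xi^\top P(\Phi_t(a))\xi$ is nonnegative at time $0$. By (D1), with $x=y$ in the latter case, it has positive derivative at each of its zeros. Hence it stays nonnegative. It follows that $\Phi_{lT}(Y_w)$ is unfolded, and that $S_t(a)\subseteq\K(\Phi_t(a))$ for $t\le lT$.

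Third, we can now apply (D2) with $S=S_{iT+t}(a)$. It shows that $\rho_{j_i}(t,\Phi_{iT+t}(a))J_{iT+t}(a)$ increases on $[0,T]$. Thus
\[
\rho_{j_i}(0,\Phi_{iT}(a))\le\theta_{j_i}J_{(i+1)T}(a)/J_{iT}(a),\quad\forall a\in Y_w .
\]

Write $\theta_w=\prod_i\theta_{j_i}$. By (D3), every $a\in Y$ satisfies
\[
1\le\prod_{i=0}^{l-1}\sum_j\rho_j^+(0,\Phi_{iT}(a))\le\sum_w\theta_w\mathbf{1}_{Y_w}(a)J_{lT}(a).
\]
Integrating over $Y$, and using the area formula and \eqref{graph}, we obtain
\[
\mathcal{H}^k(Y)\le\sum_w\theta_w\mathcal{H}^k(\Phi_{lT}(Y_w))\le c_1\theta^l .
\]
This completes the proof.
\end{proof}

\begin{theorem}\label{thm:sound}
In any dimension, if a certificate exists, then the robust weak reach-avoid property holds exponentially.
\end{theorem}
\begin{proof}
By compactness, the following hold for all small $\epsilon$ and all $d\in\D_\epsilon$. The barrier inequalities are valid on $Q^\epsilon$ for $f+d$. We have $\X_0^\epsilon\subseteq\X\setminus\X_r$, $v_0>0$ on $\X_0^\epsilon$, and $v_0<0$ on $(\partial\X)^{2\epsilon}$. Each cell formed with $Q^\epsilon$ in place of $Q$ is either empty or contained in a neighborhood to which Lemma \ref{lem:escape} applies. Let $c$ and $\lambda$ be valid for all cells.

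Consider a solution from $Z_t(\epsilon,d)$. While it lies in the open set $\X\setminus\X_r^{-\epsilon}$, it lies in $Q^\epsilon$ by \eqref{margins}. Hence $v_0$ stays positive and the solution stays in $\X^{-\epsilon}$. It can therefore leave $\X\setminus\X_r^{-\epsilon}$ only by succeeding. Consequently it stays in $Q^\epsilon\cap\{v_0>0\}$ during $[0,t]$.

Each of $v_1,\dots,v_p$ vanishes at most once along this solution. For any $\beta\in(0,1)$, one of the $p+1$ intervals $(\beta^{i+1}t,\beta^it)$, $0\le i\le p$, thus contains no such zero. During that interval the solution stays in one enlarged cell. Let $L$ bound $|\dv(f+d)|$ for all $d\in\D_\epsilon$. Liouville's formula and Lemma \ref{lem:escape} give
\[
\vol Z_t(\epsilon,d)\le2^pc\sum_{i=0}^pe^{L\beta^{i+1}t}\,e^{-\lambda(1-\beta)\beta^it}.
\]
Choosing $\beta$ with $L\beta<\lambda(1-\beta)$ proves the claim.
\end{proof}

\subsection{Necessary Conditions}

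An \emph{$\epsilon$-path} is a continuous, piecewise $\mathcal{C}^1$ curve $y:[0,t]\to Q^\epsilon$, $t\ge0$, with $|\dot y-f(y)|\le\epsilon$. For $a,b\in Q$, we write $a\leadsto b$ if for every $\epsilon>0$ some $\epsilon$-path leads from $\{a\}^\epsilon$ to $\{b\}^\epsilon$. This relation is closed, so
\[
\mathcal{R}=\{b\in Q\mid a\leadsto b\text{ for some }a\in\overline{\X_0}\}
\]
is compact. A class is \emph{reachable} if it meets $\mathcal{R}$. A class $C$ is \emph{trapping} if for every $\delta>0$ there are $d\in\D_\delta$ and a set of initial states of positive volume whose solutions stay in $C^\delta$ for all $t\ge0$.

The next lemma shows that a class traps unless its leading bundle expands volume. This is so even when all of its trajectories are exponentially unstable.

\begin{lemma}\label{lem:sink}
Let $C$ be a class with leading bundle $E$. If $\int\dv_Ef\,d\mu\le0$ for some ergodic $\mu$ on $C$, then $C$ is trapping.
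\end{lemma}
\begin{proof}
We construct a small periodic disturbance that has an exponentially stable periodic solution near $C$. Let $k=\dim E$, take $\tau$ from \eqref{dom} for $E\oplus H$, and fix $\eta\in(0,1/3)$. By the theorems of Poincar\'e and Birkhoff, there is a recurrent point $z\in C$ with
\begin{equation}\label{birk}
\lim_{t\to\infty}\tfrac1t\log|\det(D\phi_t|_{E(z)})|\le0 .
\end{equation}

An \emph{$\eta$-loop} is an $(\eta,\tau)$-chain in $C$ from $z$ to $z$, together with matrices $L_i$, $\|L_i-I\|<\eta$, that carry the splitting at $\phi_{t_i}(x_i)$ to the splitting at $x_{i+1}$. Its duration is $\sum t_i$, and its monodromy is the ordered product of the matrices $L_iD\phi_{t_i}(x_i)$. Loops can be concatenated.

Since $(1+\eta)/2\le1-\eta$, \eqref{dom} shows that the norm of each factor on $H$ is at most its least singular value on $E$. Hence the spectral radius of the monodromy is at most the norm of its restriction to $E(z)$. We call this restriction the \emph{matrix of the loop}.

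\emph{Step 1: turning lines.} There is $c_0$ such that, for any lines $\ell,\ell'\subseteq E(z)$, some $\eta$-loop has a matrix $G$ with
\begin{equation}\label{turn}
G\ell=\ell',\qquad\|G\|\le c_0,\quad\|G^{-1}\|\le c_0 .
\end{equation}
Indeed, Proposition \ref{prop:chain}(ii) gives chains from $(z,\ell)$ to $(z,\ell')$ with times at least $\tau$ and arbitrarily small jumps. Since the splitting is continuous, each jump is realized by a matrix near $I$ that respects the splitting. This gives an $\eta/2$-loop taking $\ell$ to $\ell'$. After a small change of its last matrix $L_i$, the same loop serves any nearby pair of lines. Compactness of the set of pairs gives $c_0$.

Below, $c$ denotes positive constants that depend only on $c_0$ and $k$.

\emph{Step 2: equalizing singular values.} For an invertible map $M$ of $E(z)$ with singular values $s_1\ge\dots\ge s_k$, put
\[
\Theta_i(M)=\log\|\wedge^iM\|-\frac ik\log|\det M|=\frac1k\sum_{a\le i<b}\log\frac{s_a}{s_b}
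\]
and $\Theta=\sum_{i<k}\Theta_i$. Each $\Theta_i$ is nonnegative and subadditive under products. We claim that some $G$ as in \eqref{turn} satisfies
\begin{equation}\label{contract}
\Theta(MGM)\le(2-k^{-3})\Theta(M)+c .
\end{equation}

This is trivial for $k=1$. Otherwise choose $i<k$ maximizing $g=\log(s_i/s_{i+1})$, so that $\Theta(M)\le k^3g$. Let $M=U\Sigma V^\top$ be a singular value decomposition, and choose $G$ taking the line of $Ue_1$ to the line of $Ve_k$. The first column of $G'=V^\top GU$ is then a multiple of $e_k$. Since $i<k$, the upper left $i\times i$ minor of $G'$ vanishes.

The entries of $\wedge^i(\Sigma G'\Sigma)$ are $s_Is_J\det G'_{IJ}$, where $I,J$ are index sets of size $i$ and $s_I=\prod_{a\in I}s_a$. The entry with $I=J=\{1,\dots,i\}$ is zero. In all other entries, $s_Is_J\le e^{-g}\|\wedge^iM\|^2$. Therefore
\[
\Theta_i(MGM)\le2\Theta_i(M)-g+c .
\]
Adding the bounds $\Theta_j(MGM)\le2\Theta_j(M)+c$ for $j\ne i$ gives \eqref{contract}.

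\emph{Step 3: a loop with small growth.} Since $z$ is recurrent, there are one-step $\eta$-loops with arbitrarily large duration $T_0$. Let $M_0$ be the matrix of one of them. Define $M_{l+1}=M_lG_lM_l$, with $G_l$ from Step 2. Then $M_l$ is the matrix of an $\eta$-loop of duration $T_l\ge2^lT_0$. By induction and \eqref{birk}, if $T_0$ is large enough,
\[
\log|\det M_l|\le2^l(\log|\det M_0|+c)\le\eta2^lT_0 .
\]
Moreover, \eqref{contract} gives $\Theta(M_l)=o(2^l)$. Hence, for large $l$,
\[
\log\|M_l\|\le\tfrac1k\log|\det M_l|+\Theta(M_l)\le2\eta T_l .
\]

\emph{Step 4: realizing the loop.} On the $i$th step of this loop, for $0\le t\le t_i$, put
\begin{align*}
y(t)&=\phi_t(x_i)+\tfrac t{t_i}\big(x_{i+1}-\phi_{t_i}(x_i)\big),\\
W(t)&=\big(I+\tfrac t{t_i}(L_i-I)\big)D\phi_t(x_i),\\
\Delta(t)&=\dot W(t)W(t)^{-1}-Df(y(t)).
\end{align*}
Since $t_i\ge1$, both $\dot y-f(y)$ and $\Delta$ are $O(\eta)$, with constants depending only on $f$. Concatenate the steps and extend $y$ and $\Delta$ periodically. Fix a smooth compactly supported map $\chi:\R^n\to\R^n$ that equals the identity near $0$, and set
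\[
d(t,x)=\dot y(t)-f(y(t))+(\Delta(t)-3\eta I)\,\chi(x-y(t)).
\]
Then $d\in\D_{O(\eta)}$, and $y$ is a periodic solution of \eqref{sys} in $C^\eta$. The monodromy of its linearization is $e^{-3\eta T_l}$ times that of the loop, so it has spectral radius less than one. Thus $y$ is exponentially stable, and the solutions from a ball around $y(0)$ stay in $C^{2\eta}$. Since $\eta$ was arbitrary, $C$ is trapping.
\end{proof}

\begin{theorem}\label{thm:nec}
In any dimension, the robust weak reach-avoid property implies the following.
\begin{itemize}
\item[(N1)] $\mathcal{R}\cap\partial\X=\emptyset$.
\item[(N2)] On each reachable class, with leading bundle $E$, every ergodic measure satisfies $\int\dv_Ef\,d\mu>0$.
\item[(N3)] No reachable class carries a hyperbolic SRB measure.
\end{itemize}
\end{theorem}
\begin{proof}
Take $\epsilon$ from Definition \ref{def:robust}. An $\epsilon$-path $y$ on $[0,t_1]$ that starts in $\X_0^\epsilon$ solves \eqref{sys} with the disturbance $\dot y(t)-f(y(t))$. Nearby solutions also start in $\X_0^\epsilon$ and stay in $Q^\epsilon$, so by \eqref{margins} they do not succeed by time $t_1$. The solution map takes their initial states diffeomorphically onto a neighborhood of $y(t_1)$.

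If (N1) fails, we can choose $y(t_1)$ in the open set $(\partial\X)^\epsilon$, which is disjoint from $\X^{-\epsilon}$. Then an open set of initial states never succeeds, a contradiction.

If (N2) or (N3) fails on a reachable class $C$, then $C$ is trapping, by Lemma \ref{lem:sink} or by Proposition \ref{prop:erg}(iv) with $d=0$. For small $\delta$, take $d\in\D_\delta$ and a trapped set of positive volume. Let $b\in C^\delta$ be a density point of this set. Follow a $\delta$-path from $\X_0^\delta$ to within $\delta$ of a point of $C$. From that point, follow a $(\delta,1)$-chain in $C$ to within $\delta$ of $b$. Spreading each jump linearly over an adjacent unit time interval of the chain gives an $O(\delta)$-path that ends at $b$.

For small $\delta$ this is an $\epsilon$-path. Apply its disturbance, followed by a time shift of $d$. Then a set of initial states in $\X_0^\epsilon$ of positive volume stays in $Q^\epsilon$ forever, again a contradiction.
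\end{proof}

\subsection{Completeness}

We now construct certificates. The first lemma supplies the barriers, and the second supplies the density systems.

\begin{lemma}\label{lem:barrier}
(i) Let $\mathcal{A},\mathcal{B}\subseteq Q$ be compact, and suppose that $a\leadsto b$ holds for no $a\in\mathcal{A}$ and $b\in\mathcal{B}$. Then some barrier is positive on $\mathcal{A}$ and negative on $\mathcal{B}$.

(ii) If $a,b\in Q$ are distinct and do not lie in a common class, then some barrier $v$ satisfies $v(a)v(b)<0$.
\end{lemma}
\begin{proof}
(i) By compactness, there is $\epsilon>0$ such that no $\epsilon$-path leads from $\mathcal{A}^\epsilon$ to $\mathcal{B}^\epsilon$. Let $\Omega$ be the set of endpoints of $\epsilon$-paths that start in $\mathcal{A}^\epsilon$. It is open, contains $\mathcal{A}^\epsilon$ and misses $\mathcal{B}^\epsilon$. Let $w$ be the convolution of $\mathbf{1}_\Omega$ with a smooth probability density supported in $\{|z|\le\delta\}$, where $\delta(1+\sup\|Df\|)<\epsilon/4$. Then $w=1$ on $\mathcal{A}$ and $w=0$ on $\mathcal{B}$.

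For $x\in Q$, $|u|\le\epsilon/2$ and $|z|\le\delta$, the segment $t\mapsto x-z+t(f(x)+u)$ is an $\epsilon$-path for a short time independent of $z$. If it starts in $\Omega$, it stays there. Hence $\nabla w(x)\cdot(f(x)+u)\ge0$, and minimizing over $u$ gives
\[
\nabla w\cdot f\ge\tfrac\epsilon2|\nabla w|\quad\text{on }Q .
\]
By Sard's theorem, $w$ has a regular value $c\in(0,1)$. The function $w-c$ is the required barrier.

(ii) By (i), it suffices to show that distinct points with $a\leadsto b$ and $b\leadsto a$ lie in a common class. For small $\epsilon$, the durations of the two connecting $\epsilon$-paths have a positive lower bound, since $a\ne b$ and $f$ is bounded. Traversing them cyclically gives a periodic curve $y_\epsilon:\R\to Q^\epsilon$ with jumps smaller than $2\epsilon$, and with boundedly many jumps per unit time. By Gr\"onwall's inequality, for each $t_0$,
\[
\sup_{s\in\R,\ |t|\le t_0}|y_\epsilon(s+t)-\phi_t(y_\epsilon(s))|\to0\quad\text{as }\epsilon\to0 .
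\]
Thus every limit of points on these curves has its whole orbit in $Q$. In particular $a,b\in\mathcal{I}$, and $\sup_s\operatorname{dist}(y_\epsilon(s),\mathcal{I})\to0$.

Given $\eta$ and $\tau$, sample $y_\epsilon$ at time steps in $[\tau,2\tau]$, going around several times if necessary, and move the samples to nearby points of $\mathcal{I}$. For small $\epsilon$ this yields $(\eta,\tau)$-chains in $\mathcal{I}$ from $a$ to $b$ and back. Proposition \ref{prop:chain}(i) completes the proof.
\end{proof}

\begin{lemma}\label{lem:build}
Let $C$ be a class with a dominated splitting $F\oplus H$, and let $k=\dim F$. Then $C$ carries a density system in each of the following cases:
\begin{itemize}
\item[(i)] $\int\dv_Ff\,d\mu>h_\mu$ for all ergodic $\mu$ on $C$;
\item[(ii)] $k=n$, and $\int\dv f\,d\mu>0$ for all ergodic $\mu$ on $C$.
\end{itemize}
\end{lemma}
\begin{proof}
We start with (i). By Proposition \ref{prop:erg}(ii), the affine function $h_\mu-\int\dv_Ff\,d\mu$ attains its maximum over the invariant measures on $C$ at an extreme point, that is, at an ergodic measure. Write this maximum as $-5\gamma$, where $\gamma>0$.

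\emph{Step 1: the cone.} We find a smooth $P$ and $r>0$ such that the inequality in (D1) holds whenever $x,y\in C$ and $|x-y|\le2r$, and such that
\begin{equation}\label{thin}
\dv_Sf(x)>\dv_{F(x)}f(x)-\gamma
\end{equation}
for $x\in C$ and all $k$-dimensional $S\subseteq\K(x)$. If $k=n$, take $P=I$. Otherwise define on $C$
\begin{align*}
\alpha(x)&=\tfrac1{2\tau}\log\big(s_{\min}(D\phi_\tau|_{F(x)})\,\|D\phi_\tau|_{H(x)}\|\big),\\
\Psi_t(x)&=e^{-\int_0^t\alpha(\phi_s(x))ds}D\phi_t(x).
\end{align*}
By \eqref{dom},
\begin{align*}
\log s_{\min}(D\phi_\tau|_F)&\ge\tau\alpha+\tfrac12\log2,\\
\log\|D\phi_\tau|_H\|&\le\tau\alpha-\tfrac12\log2 .
\end{align*}
Cut $[0,t]$ at the times $s+i\tau$, add these inequalities over the full pieces, and average over $s\in[0,\tau]$. This shows that both $\log s_{\min}(\Psi_t|_F)$ and $-\log\|\Psi_t|_H\|$ are at least $t\log2/(2\tau)-O(1)$. Fix $t_0$ for which both are positive throughout $C$.

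Write $\xi=\xi_F+\xi_H$ according to the splitting at $x$, and put $q_x(\xi)=\kappa|\xi_F|^2-|\xi_H|^2$ with $\kappa>0$. The form
\begin{equation}\label{gain}
q_{\phi_{t_0}(x)}(\Psi_{t_0}(x)\xi)-q_x(\xi)
\end{equation}
is positive definite. Define
\[
\xi^\top P(x)\xi=\int_0^{t_0}q_{\phi_t(x)}(\Psi_t(x)\xi)\,dt .
\]
This equals $\kappa p_F(\xi_F)-p_H(\xi_H)$, where $p_F$ and $p_H$ are positive definite forms independent of $\kappa$. So $P$ has the required signature, and $\K(x)$ shrinks uniformly to $F(x)$ as $\kappa\to0$. Fix $\kappa$ so small that \eqref{thin} holds.

Now replace $\alpha$ and the coefficients of $q$ by smooth functions on $\R^n$ that are uniformly close to them on $C$. The signature, \eqref{thin} and the positivity of \eqref{gain} persist, and $P$ becomes smooth. Differentiating $(\Psi_s\xi)^\top P(\phi_s(x))\Psi_s\xi$ at $s=0$ shows that \eqref{gain} equals
\[
\xi^\top(\dot P+2P\,Df-2\alpha P)\xi .
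\]
Hence the inequality in (D1) holds for $x=y\in C$. By compactness it holds for $|x-y|\le2r$ if $r$ is small.

\emph{Step 2: a cover.} Choose a smooth $\psi$ on $\R^n$ with
\[
\dv_Ff-2\gamma<\psi<\dv_Ff-\gamma\quad\text{on }C .
\]
Decrease $r$ so that $|\psi(x)-\psi(y)|\le\gamma$ whenever $x,y\in C$ and $|x-y|\le r$. All invariant measures on $C$ satisfy $h_\mu-\int\psi\,d\mu\le-3\gamma$, so Proposition \ref{prop:erg}(iii) applies with $b=2\gamma$.

Take a large integer $T$ and a maximal $(T,r)$-separated set $\{y_1,\dots,y_m\}\subseteq C$. The open sets
\[
B_j=\Big\{x\;\Big|\;\max_{t\in[0,T]}|\phi_t(x)-\phi_t(y_j)|<r\Big\}
\]
cover $C$. The sum below is at most $e^{\gamma T}e^{-2\gamma T}$, so for large $T$,
\begin{equation}\label{cover}
\sum_j\sup_{x\in B_j\cap C}e^{-\int_0^T\psi(\phi_t(x))dt}<\frac12 .
\end{equation}

\emph{Step 3: the densities.} Take smooth functions $\chi_j:\R^n\to[0,2]$, supported in $B_j$, whose sum is $2$ on $C$. For $0<\eta<1/m$, define $\rho_j$ by
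\[
\rho_j(t,\phi_t(x))=(\chi_j(x)-\eta e^{-t})\,e^{-\int_0^t\psi(\phi_s(x))ds}.
\]
With $N=C$, the set $N_j(t)$ lies in $\phi_t(B_j\cap C)$. Its diameter is at most $2r$, which gives (D1). Differentiation in $t$ shows that
\[
\partial_t\rho_j+\nabla\rho_j\cdot f+\psi\rho_j>0 .
\]
Since $\psi\le\dv_Sf$ by \eqref{thin}, this gives (D2). Finally, $\sum_j\rho_j^+(0,\cdot)\ge2-m\eta>1$ on $C$, and \eqref{cover} gives the second part of (D3).

In case (ii), take $P=I$, $\psi=\dv f$, $m=1$ and $B_1=\R^n$. Condition (D1) is empty. Inequality \eqref{cover} holds for all large $T$, since otherwise time averages along longer and longer orbit segments would accumulate at an invariant measure with $\int\dv f\,d\mu\le0$. The construction in Step 3 again gives (D2) and (D3).
\end{proof}

A class is \emph{sectional-hyperbolic} if it has a dominated splitting $F\oplus H$ with $\dim F\ge2$, such that $D\phi_t$ contracts $H$ and expands the area of all planes in $F$ at a uniform exponential rate. This includes uniformly hyperbolic classes of positive entropy. We can now state the main result.

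\begin{theorem}\label{thm:main}
Suppose that $n\le3$, or that every reachable class satisfies one of the following:
\begin{itemize}
\item[(A1)] each of its ergodic measures with positive entropy has $\lambda_1+\lambda_2+\lambda_3\le0$;
\item[(A2)] it is sectional-hyperbolic.
\end{itemize}
Then the following statements are equivalent.
\begin{itemize}
\item[(a)] The robust weak reach-avoid property holds.
\item[(b)] It holds exponentially.
\item[(c)] There is a certificate in which all functions are polynomials with rational coefficients and all times $T$ are integers.
\item[(d)] Conditions (N1), (N2) and (N3) hold.
\end{itemize}
\end{theorem}
\begin{proof}
Theorems \ref{thm:sound} and \ref{thm:nec} give (c)$\Rightarrow$(b)$\Rightarrow$(a)$\Rightarrow$(d). We assume (d) and prove (c).

\emph{Step 1: every reachable class carries a density system.} Let $C$ be a reachable class with leading bundle $E$, and put $k=\dim E$. If $k=n$, use (N2) and Lemma \ref{lem:build}(ii).

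Suppose next that $k<n$, and that $n\le3$ or (A1) holds. We check the hypothesis of Lemma \ref{lem:build}(i) with $F=E$. For ergodic measures of zero entropy it is (N2). Let $\mu$ be ergodic with $h_\mu>0$. It is not concentrated at an equilibrium, so it has a zero exponent. By Proposition \ref{prop:erg}(i), it also has a positive and a negative exponent, and thus $n\ge3$. We claim that
\begin{equation}\label{spectrum}
\lambda_1>0=\lambda_2>\lambda_3\quad\text{and}\quad k\le2 .
\end{equation}
For $n=3$ this is immediate. Under (A1), $\lambda_1>0$ forces $\lambda_3<0$, so the zero exponent is $\lambda_2$. Also, $k\ge3$ would give $\lambda_1+\dots+\lambda_k\le0$, contrary to (N2) and \eqref{sumexp}. This proves \eqref{spectrum}. It follows that
\begin{equation}\label{key}
\int\dv_Ff\,d\mu=\sum_i\lambda_i^+\ge h_\mu .
\end{equation}
Equality would make $\mu$ a hyperbolic SRB measure, which (N3) excludes. Hence Lemma \ref{lem:build}(i) applies.

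Under (A2), use the sectional-hyperbolic splitting. For an ergodic measure, the exponents in $H$ are negative and any two exponents in $F$ have positive sum. In particular $\int\dv_Ff\,d\mu>0$, which settles the measures of zero entropy. If $h_\mu>0$, one exponent in $F$ is zero, so the others in $F$ are positive. Then \eqref{key} holds, and it is strict by (N3). Lemma \ref{lem:build}(i) applies again.

\emph{Step 2: the other points.} Let $a\in\mathcal{R}$ lie in no class. Then $f(a)\ne0$. The set $\{a\}$ carries the density system with $k=n$, $P=I$, $T=m=1$ and
\[
\rho_1(t,x)=2-\tfrac32t+b\,f(a)\cdot(x-a),
\]
where $b$ is large.

\emph{Step 3: the cells.} For $a\in\mathcal{R}$, let $[a]$ be the class of $a$ if it has one, and $\{a\}$ otherwise. By Steps 1 and 2 and Lemma \ref{lem:open}, $[a]$ has an open neighborhood $U_a$ all of whose nonempty compact subsets carry density systems.

By Lemma \ref{lem:barrier}(ii) and the compactness of $Q\setminus U_a$, there is a finite family $\mathcal{V}_a$ of barriers, all nonzero at $a$, such that every $x\in Q\setminus U_a$ satisfies $v(a)v(x)<0$ for some $v\in\mathcal{V}_a$. Let $W_a$ be an open neighborhood of $a$ on which each of these barriers has the same sign as at $a$.

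Cover $\mathcal{R}$ by finitely many sets $W_a$, with union $W$. Let $v_1,\dots,v_p$ list the corresponding families $\mathcal{V}_a$. By (N1), the compact set $\mathcal{B}=(Q\setminus W)\cup\partial\X$ misses $\mathcal{R}$. Lemma \ref{lem:barrier}(i) gives a barrier $v_0$ that is positive on $\overline{\X_0}$ and negative on $\mathcal{B}$.

A nonempty cell lies in $W$, so it meets one of the chosen sets $W_a$. Then $\sigma_i$ is the sign of $v_i(a)$ for each $v_i\in\mathcal{V}_a$, and therefore the cell lies in $U_a$. Thus it carries a density system, and we have a certificate.

\emph{Step 4: polynomials.} Approximate all functions in the certificate by polynomials with rational coefficients, in the $\mathcal{C}^1$ norm over a ball containing $Q$. The barrier and sign conditions persist by compactness. Empty cells stay empty, and every other new cell lies in a small neighborhood of the old one. By Lemma \ref{lem:open}, close enough approximations form a certificate.
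\end{proof}

Condition (A1) is automatic for systems with zero entropy on $\mathcal{I}$. These include all systems with a continuous function that strictly decreases along nonconstant trajectories in $Q$, whatever the set of equilibria looks like. It also holds if three-dimensional volume is not expanded, for example if the three largest eigenvalues of $Df+Df^\top$ have nonpositive sum on $Q$.

\begin{corollary}\label{cor:dec}
Consider polynomial $f$ and semialgebraic sets $\X$, $\X_0$ and $\X_r$, all given with rational coefficients. There is an algorithm that halts only if the robust weak reach-avoid property holds. Under the hypothesis of Theorem \ref{thm:main}, and in particular for $n\le3$, it halts whenever the property holds.
\end{corollary}
\begin{proof}
Enumerate the countably many candidates in Theorem \ref{thm:main}(c). If subspaces are described by orthonormal bases, the assertion that a candidate is a certificate is a first-order sentence over the reals. It can therefore be decided \cite{tarski}. Halt at the first true sentence, and apply Theorems \ref{thm:sound} and \ref{thm:main}.
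\end{proof}

\begin{corollary}
Under the hypothesis of Theorem \ref{thm:main}, suppose that the robust weak reach-avoid property holds. Then there are $\epsilon,\delta>0$ such that $Z_\infty(\epsilon,d)$ has upper box dimension at most $n-\delta$ for all $d\in\D_\epsilon$.
\end{corollary}
\begin{proof}
Let (b) hold with margin $2\epsilon$ and rate $\lambda$. Let $L\ge\lambda$ be a common Lipschitz constant of the fields $f+d$. By Gr\"onwall's inequality, the $\epsilon e^{-Lt}$-neighborhood of $Z_\infty(\epsilon,d)$ lies in $Z_t(2\epsilon,d)$. Its volume is thus at most $ce^{-\lambda t}$, so we can take $\delta=\lambda/L$.
\end{proof}

\begin{remark}
In dimension four, (N2) and (N3) no longer prevent trapping. Take a three-dimensional system with a chaotic hyperbolic attractor $\Lambda$, and add the equation $\dot x_4=x_4^3$. The leading bundle of $\Lambda\times\{0\}$ is the unstable line, and every ergodic measure on this set has two zero exponents. So the set violates neither (N2) nor (N3), but adding $-\epsilon x_4$ to $\dot x_4$ makes it attracting. We do not know whether (a) implies (b) or (c) in all dimensions.
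\end{remark}

\section{Examples}

The following system has a continuum of equilibria and no density satisfying \eqref{old}. Its certificate can be checked by hand.

\begin{example}
Write $x=(x_1,y)\in\R\times\R^2$, and consider
\[
\begin{cases}
\dot x_1=3x_1,\\
\dot y=2(1-|y|^2)y,
\end{cases}
\]
with $\X=\{|x|<4\}$, $\X_0=\{|x|<1/2\}$ and $\X_r=\{|x_1|\ge1,\ |x|\le3\}$.

The circle $\{x_1=0,\ |y|=1\}$ consists of equilibria with eigenvalues $3$, $0$ and $-4$, so the divergence there is $-1$. Every nonzero state in $\X_0$ with $x_1=0$ converges to one of them. Hence \eqref{old} is infeasible for every $\lambda\ge0$.

Take $p=0$ and $v_0=4-|y|^2-x_1^2/2$. This function is positive on $\overline{\X_0}$ and negative for $|x|^2>8$. The only cell is $N=\{|x_1|\le1,\ v_0\ge0\}$. On $Q\cap\{v_0=0\}$ we have $|x_1|\le1$ and $|y|^2\ge7/2$, so
\[
\nabla v_0\cdot f=4|y|^2(|y|^2-1)-3x_1^2>0 .
\]

On $N$, take $k=m=T=1$ and
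\[
P=\operatorname{diag}(1,-24,-24),\qquad\rho_1=\tfrac32-\tfrac34t .
\]
The Jacobian is block diagonal, with blocks $3$ and $J=2(1-|y|^2)I-4yy^\top$. We have $J\preceq2I$ everywhere and $J\succeq-22I$ on $N$. Let $\xi=(\xi_1,\zeta)$ be a unit vector. If $\xi_1^2=24|\zeta|^2$, then the expression in (D1) is at least
\[
6\xi_1^2-96|\zeta|^2=2\xi_1^2>0 .
\]
If $\xi\in\K(x)$, then $|\zeta|^2\le1/25$ and
\[
\xi^\top Df\,\xi\ge3-25|\zeta|^2\ge2 .
\]
Since $\rho_1\ge3/4$, the expression in (D2) is at least $3/4$. Finally, $\rho_1(0)=3/2$ and $\rho_1(1)=3/4$, which gives (D3). By Theorem \ref{thm:sound}, the robust weak reach-avoid property holds exponentially.
\end{example}

\section{Conclusion}

We introduced a certificate for weak reach-avoid properties of smooth systems on bounded safe sets, based on barriers and partial Lyapunov densities. It is sound in every dimension. In dimension at most three, and in higher dimensions under (A1) or (A2), it exists exactly when the property is robust to $\mathcal{C}^1$-small time-varying disturbances and small changes of the sets.

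Three limitations remain. Completeness is open for general systems of dimension four or more. The proof of necessity uses time-varying disturbances, so it does not characterize robustness to time-invariant ones. Finally, the search for a certificate is not convex, and we give no bound on the degrees or on the number of densities.

\begin{thebibliography}{99}
\bibitem{angeli} D. Angeli. An almost global notion of input-to-state stability. \emph{IEEE Trans. Autom. Control}, 49(6):866--874, 2004.
\bibitem{praly} D. Angeli and L. Praly. Stability robustness in the presence of exponentially unstable isolated equilibria. \emph{IEEE Trans. Autom. Control}, 56(7):1582--1592, 2011.
\bibitem{ams} A. Arbieto, C. A. Morales, and B. Santiago. On Araujo's theorem for flows. arXiv:1307.5796, 2013.
\bibitem{bv} J. Bochi and M. Viana. The Lyapunov exponents of generic volume-preserving and symplectic maps. \emph{Ann. of Math.}, 161:1423--1485, 2005.
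\bibitem{bdp} C. Bonatti, L. J. D\'iaz, and E. R. Pujals. A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources. \emph{Ann. of Math.}, 158:355--418, 2003.
\bibitem{br} R. Bowen and D. Ruelle. The ergodic theory of Axiom A flows. \emph{Invent. Math.}, 29:181--202, 1975.
\bibitem{cce} E. Catsigeras, M. Cerminara, and H. Enrich. The Pesin entropy formula for $C^1$ diffeomorphisms with dominated splitting. \emph{Ergodic Theory Dynam. Systems}, 35:737--761, 2015.
\bibitem{ck} F. Colonius and W. Kliemann. \emph{The Dynamics of Control}. Birkh\"auser, 2000.
\bibitem{conley} C. Conley. \emph{Isolated Invariant Sets and the Morse Index}. Amer. Math. Soc., 1978.
\bibitem{forni} F. Forni and R. Sepulchre. Differential dissipativity theory for dominance analysis. \emph{IEEE Trans. Autom. Control}, 64(6):2340--2351, 2019.
\bibitem{graca} D. S. Gra\c{c}a and N. Zhong. Robust non-computability of dynamical systems and computability of robust dynamical systems. \emph{Log. Methods Comput. Sci.}, 20(2):19:1--19:27, 2024.
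\bibitem{ly} F. Ledrappier and L.-S. Young. The metric entropy of diffeomorphisms, Part I. \emph{Ann. of Math.}, 122:509--539, 1985.
\bibitem{liu} J. Liu. Converse barrier functions via Lyapunov functions. \emph{IEEE Trans. Autom. Control}, 67(1):497--503, 2022.
\bibitem{lorenzetti} P. Lorenzetti and G. Weiss. The strong stability of the Perron--Frobenius semigroup and almost global attractivity. arXiv:2607.07331, 2026.
\bibitem{mane} R. Ma\~n\'e. An ergodic closing lemma. \emph{Ann. of Math.}, 116:503--540, 1982.
\bibitem{newhouse} S. Newhouse. Continuity properties of entropy. \emph{Ann. of Math.}, 129:215--235, 1989.
\bibitem{prajna} S. Prajna and A. Rantzer. Convex programs for temporal verification of nonlinear dynamical systems. \emph{SIAM J. Control Optim.}, 46(3):999--1021, 2007.
\bibitem{ps} C. Pugh and M. Shub. Ergodic attractors. \emph{Trans. Amer. Math. Soc.}, 312:1--54, 1989.
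\bibitem{rantzer} A. Rantzer. A dual to Lyapunov's stability theorem. \emph{Systems Control Lett.}, 42(3):161--168, 2001.
\bibitem{ratschan} S. Ratschan. Converse theorems for safety and barrier certificates. \emph{IEEE Trans. Autom. Control}, 63(8):2628--2632, 2018.
\bibitem{ruelle} D. Ruelle. An inequality for the entropy of differentiable maps. \emph{Bol. Soc. Brasil. Mat.}, 9:83--87, 1978.
\bibitem{selgrade} J. F. Selgrade. Isolated invariant sets for flows on vector bundles. \emph{Trans. Amer. Math. Soc.}, 203:359--390, 1975.
\bibitem{tarski} A. Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. Univ. of California Press, 1951.
\bibitem{vaidya} U. Vaidya. Converse theorem for almost everywhere stability using Lyapunov measure. In \emph{Proc. American Control Conference}, 2007.
\bibitem{walters} P. Walters. \emph{An Introduction to Ergodic Theory}. Springer, 1982.
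\bibitem{welde} J. Welde, M. D. Kvalheim, and V. Kumar. A compositional approach to certifying the almost global asymptotic stability of cascade systems. arXiv:2303.15535, 2023.
\bibitem{xue} B. Xue. Reach-avoid verification using Lyapunov densities. arXiv:2302.02777, 2023.
\bibitem{young} L.-S. Young. Large deviations in dynamical systems. \emph{Trans. Amer. Math. Soc.}, 318:525--543, 1990.
\end{thebibliography}

\end{document}
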